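# Zero Crossings in Higher Order Regularization and Diffusion: A Characterization of Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oscillations can be created by discrete regularization and diffusion filters that penalize the $m$-th differences of a signal by an even convex function. Suppose that the $n$ differences of the data change sign at most $k$ times. Exactly three cases occur. For $m=1$, and for $m=2$ with the total variation (TV) penalizer, the number of sign changes never exceeds $k$ and is nonincreasing along the diffusion. For $m\ge3$ and TV, its worst case has the order $(k+1)\log(en/(k+1))$, where for the diffusion the number is averaged over time. For $m\ge2$ and every other penalizer, the worst case has the order $n$, even if $k=0$. Thus the fourth order TV flow is the only higher order diffusion in this class that obeys Sturm's theorem, which we also prove for its space-continuous version. In higher dimensions, with powers of the Laplacian in place of differences, we bound the size of the zero crossing set for TV and show that the bound fails for every other even convex penalizer.

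## 1 Introduction

We consider denoising methods which either minimize, for given data $f$, the functional

$$\int_0^1 \tfrac12\,(u(x)-f(x))^2+\lambda\,\varphi\big(u^{(m)}(x)\big)\,\mathrm dx, \tag{1}$$

or evolve $f$ by the diffusion equation of order $2m$

$$\partial_t u=(-1)^{m+1}\,\partial_x^m\,\varphi'(\partial_x^m u). \tag{2}$$

The penalizer $\varphi$ is even and convex, and we mainly work on a grid. We ask how often $u^{(m)}$ can change sign, given the number of sign changes of $f^{(m)}$. For $m=1$ this counts the extrema of the filtered signal, and for $m=2$ its inflection points.

For $m=1$ the answer is classical. The number does not increase under a second order parabolic equation in one dimension. This goes back to Sturm, see [2,15]; for the total variation (TV) penalizer $\varphi(s)=|s|$ see [4,6]. The requirement that smoothing creates no new features is called causality and lies at the origin of scale-space theory [11,24]. It has been tied to equations of second order. Among linear filters it singles out the Gaussian [3] and its discrete analogue [13], and the nonlinear axiomatics based on a comparison principle leads to equations of order at most two [1].

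Higher orders were introduced to avoid staircasing, see, e.g., [25]. Higher order TV regularization is known in statistics as locally adaptive regression splines [14] and as trend filtering [10]. Steidl, Didas and Neumann [20] proved that its tube formulation is a support vector regression (SVR) problem, see also [21]. The sign of the $m$-th difference tells on which boundary of the tube a support vector lies. They also compared the method numerically with (2) for $\varphi(s)=\sqrt{\varepsilon^2+s^2}$, motivated by the equivalence of TV regularization and TV diffusion for $m=1$ [22].

Some qualitative properties are known for $m\ge2$. Mammen and van de Geer [14] relate the TV minimizers for $m=2$ to piecewise convex and concave fits, and exact solutions for special data are computed in [16,17]. Stability and feature enhancement for (2) are studied in [7]. For TV and $m=2$, the derivative $\partial_xu$ solves the fourth order TV flow, which has no comparison principle and can produce jumps from Lipschitz data [8,9]. To our knowledge, no bound on the number of sign changes has been proved for an equation (2) with $m\geq 2$, and the role of the penalizer has not been determined.

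In this paper we answer the question for all orders and all even convex penalizers. If the data have $n$ differences of order $m$ with at most $k$ sign changes, then the largest possible number after filtering is as follows.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| TV | $k$ | $k$ | order $(k+1)\log\frac{en}{k+1}$ |
| any other $\varphi$ | $k$ | order $n$ | order $n$ |

The table holds for regularization and for diffusion. In the upper right entry, the upper bound for diffusion concerns the mean over $[0,t]$, for every $t>0$. In particular, there is exactly one causal diffusion of higher order in this class, and at every order $m\ge2$ the TV penalizer is characterized by creating few oscillations. This characterization extends to any space dimension if a power of the Laplacian is penalized.

The paper proceeds as follows. Section 2 introduces the discrete setting and states the main results. Section 3 treats the causal cases, including the space-continuous fourth order flow. In Section 4 we prove the upper bound for TV in all dimensions, and in Section 5 the lower bound for the other penalizers. Section 6 shows that the logarithm is necessary for $m\ge3$. Conclusions are drawn in Section 7.

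## 2 Discrete filters and their zero crossings

Let $\nabla_i$ be the forward difference in the $i$-th direction of $\mathbb Z^d$ and let $\Delta:=-\sum_i\nabla_i^*\nabla_i$. By $\nabla^lv$ we denote the array of all differences $\nabla_{i_1}\cdots\nabla_{i_l}v$. We consider the operators

$$L:=\nabla^m\quad (d=1),\qquad\qquad L:=\Delta^{m/2}\quad (d\ge2,\ m\text{ even}). \tag{3}$$

In both cases $A:=LL^*=(-\Delta)^m$, and $\langle v,Ay\rangle=\sum_x\nabla^mv(x)\cdot\nabla^my(x)$ for finitely supported $v,y$.

Let $\Omega:=\{1,\dots,n\}^d$. A signal $u$ is defined on the points that enter $Lu(x)$ for $x\in\Omega$, and $Lu$ is regarded as a function on $\Omega$. For $d=1$ a signal thus has $n+m$ samples. Since $A$ is positive definite on finitely supported functions, every function on $\Omega$ has the form $Lf$.

A *penalizer* is an even convex function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi\not\equiv0$. We call it *TV* if $\varphi(s)=c|s|$. In this case we rescale $\lambda$ and $t$ so that $c=1$. With

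$$J(u):=\sum_{x\in\Omega}\varphi(Lu(x)),$$

the *regularization* $u_\lambda$ is the minimizer of $\frac12\|u-f\|_2^2+\lambda J(u)$. The *diffusion* $u(t)$ is the solution of $u'\in-\partial J(u)$, $u(0)=f$. For $d=1$ these are the space discretizations of (1) and (2) used in [20].

We write $g:=Lf$ throughout. For $w:\Omega\to\mathbb R$ let

$$Z(w):=\{z:\mathbb Z^d\to\mathbb R\;:\; z(x)\in\partial\varphi(w(x))\text{ for }x\in\Omega,\ z=0\text{ outside }\Omega\}.$$

Then $\partial J(u)=L^*Z(Lu)$. For TV, the condition on $\Omega$ says that $|z|\le1$ and that $z=\operatorname{sgn}w$ wherever $w\neq0$. The theory of maximal monotone operators [5, Proposition 2.6, Theorem 3.1, Corollary 4.4] provides the following facts.

**(F1)** The function $w=Lu_\lambda$ satisfies $w=g-\lambda Az$ on $\Omega$ for some $z\in Z(w)$.

**(F2)** The function $w(t)=Lu(t)$ is Lipschitz in $t$. For almost all $t$ it satisfies $w'(t)=-Az(t)$ on $\Omega$ with $z(t)\in Z(w(t))$.

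**(F3)** If $u(t)$ is regularized $\nu$ times in succession with parameter $s/\nu$, then the result tends to $u(t+s)$ as $\nu\to\infty$.

**(F4)** Let $z^\circ$ minimize $\langle z,Az\rangle$ over $Z(g)$. Then both $Lu_s$ and $Lu(s)$ equal $g-sAz^\circ+o(s)$ on $\Omega$ as $s\downarrow0$.

A *labeling* of $w$ is a function $\sigma:\Omega\to\{-1,1\}$ with $\sigma w\ge0$. Let $S(w)$ be the minimum, over all labelings, of the number of pairs of nearest neighbors in $\Omega$ with different labels. For $d=1$ this is the number of sign changes of $w$ after deleting its zeros. For $d=2$ it is the length of the zero crossing contours. Small perturbations preserve the nonzero signs, so $S$ is lower semicontinuous.

For $d=1$ and $0\le k\le n-1$ we define

$$K_{\rm reg}(n,k):=\sup\, S(Lu_\lambda),\qquad K_{\rm diff}(n,k):=\sup\,\frac1t\int_0^tS(Lu(s))\,\mathrm ds,$$

where the suprema are taken over all $f$ with $S(Lf)\le k$ and all $\lambda,t>0$. Both numbers are at most $n-1$. Letting $\lambda,t\to0$ shows that both are at least $k$.

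**Theorem 1 (Classification in One Dimension)** *Let $d=1$, let $\varphi$ be a penalizer, and let $K$ denote either $K_{\rm reg}$ or $K_{\rm diff}$.*

*(i) If $m=1$, or if $m=2$ and $\varphi$ is TV, then $K(n,k)=k$. Moreover, $t\mapsto S(Lu(t))$ is nonincreasing for every $f$.*

*(ii) If $m\ge3$ and $\varphi$ is TV, then there are $c,C,n_0>0$ depending only on $m$ such that for $n\ge n_0$ and all $k$*

$$c\,(k+1)\log\frac{en}{k+1}\;\le\; K(n,k)\;\le\; C\,(k+1)\log\frac{en}{k+1}.$$

*(iii) If $m\ge2$ and $\varphi$ is not TV, then there are $c,n_0>0$ depending only on $m$ and $\varphi$ such that $K(n,k)\ge cn$ for $n\ge n_0$ and all $k$.*

For TV, $S(Lu_\lambda)$ counts how often consecutive support vectors of the SVR problem in [20] lie on opposite boundaries of the tube. The upper bounds also control the extrema of the signal itself, because $\nabla u$ has at most $S(\nabla^mu)+m-1$ sign changes.

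To state the result for arbitrary dimensions, we extend a labeling $\sigma$ of $g$ by zero to $\mathbb Z^d$. Let $\Gamma$ be the set of all points of $\mathbb Z^d$ that have a nearest neighbor with a different value of $\sigma$. It consists of the zero crossings of the data and the boundary of $\Omega$. We set

$$\Lambda:=\sum_{x\in\Omega}\frac1{1+\operatorname{dist}(x,\Gamma)}.$$

**Theorem 2 (Zero Crossings in Arbitrary Dimension)** *Let $m\ge2$ and let $L$ be as in (3).*

*(a) If $\varphi$ is TV, then for every $f$, every labeling of $Lf$ and all $\lambda,t>0$,*

$$S(Lu_\lambda)\le C\Lambda,\qquad \frac1t\int_0^tS(Lu(s))\,\mathrm ds\le C\Lambda,$$

*where $C$ depends only on $m$ and $d$. In particular, both quantities are $O(n^{d-1}\log(en))$ if $Lf\ge0$. If $d=2$ and $\Gamma$ has $q$ connected components, then both are $O(|\Gamma|\log(en)+n\sqrt q)$.*

*(b) If $\varphi$ is not TV, then there are $c,n_0>0$ depending only on $m,d,\varphi$ with the following property. For every $n\ge n_0$ there is an $f$ with $Lf\ge0$ such that $S(Lu_s)\ge cn^d$ and $S(Lu(s))\ge cn^d$ for all sufficiently small $s>0$.*

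## 3 A Sturm theorem for the fourth order TV flow

In this section $d=1$. We begin with a single regularization step. The case $m=1$ is the familiar maximum principle argument, which we include for completeness. For $m=2$ we apply such an argument to the residual $f-u_\lambda$ instead of $z$, and use that $z$ cannot be strictly concave on the lower boundary of the tube.

**Proposition 1 (Variation Diminishing Property)** *Let $m=1$, or let $m=2$ and $\varphi$ be TV. Then $S(Lu_\lambda)\le S(Lf)$ for all $f$ and $\lambda>0$.*

*Proof.* Let $w$ and $z$ be as in (F1), so that $g=w+\lambda Az$. We may assume that $k:=S(w)\ge1$.

Let $m=1$. Consider a maximal interval $I\subset\Omega$ on which $w\ge0$, and suppose that $w\not\equiv0$ on $I$. Since $\partial\varphi$ is monotone, $z$ attains its maximum over $I$ at a point $j$ with $w(j)>0$, and $z(j)\ge0$. At the two points adjacent to $I$ we have $z\le0$. Hence $Az(j)=-\Delta z(j)\ge0$ and $g(j)>0$. The same holds with reversed signs. So each of the $k+1$ runs of equal sign among the nonzero entries of $w$ contains a point where $g$ has this sign, and $S(g)\ge k$.

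Now let $m=2$ and $r:=\Delta z$. The function $z$ is finitely supported and takes the values $\pm1$ alternately at $k+1$ points. Taking a difference of a nonzero finitely supported sequence increases the number of its sign changes by at least one. Thus $r$ has strictly alternating signs at points

$$0\le x_0<x_1<\dots<x_{k+2}\le n+1.$$

For $i=1,\dots,k+1$ let $I_i$ be the maximal interval containing $x_i$ on which $r$ has the strict sign of $r(x_i)$. These intervals are disjoint and ordered. They lie strictly between $x_0$ and $x_{k+2}$, hence in $\Omega$.

Suppose that $r<0$ on $I_i$, and let $j$ be the leftmost minimum point of $r$ in $I_i$. Then $r(j-1)>r(j)$ and $r(j+1)\ge r(j)$, so that $Az(j)=\Delta r(j)>0$. Since $\Delta z(j)<0$ and $z\ge-1$ everywhere, we have $z(j)>-1$, and therefore $w(j)\ge0$. It follows that $g(j)>0$. In the same way, $g$ is negative somewhere in $I_i$ if $r>0$ on $I_i$. This gives $S(g)\ge k$. $\square$

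By (F3), Proposition 1 and the lower semicontinuity of $S$, we obtain $S(Lu(t+s))\le S(Lu(t))$ for all $s,t\geq 0$. This proves Theorem 1(i).

The result is not an effect of the grid. On $L_2(0,1)$ consider

$$J_2(u):=\sup\Big\{\int_0^1uz''\,\mathrm dx\;:\;z\in H_0^2(0,1),\ |z|\le1\Big\},$$

which is the total variation of $u'$. For a distribution $\mu\neq0$ on $(0,1)$, let $S(\mu)$ be the supremum of all $k$ for which there are test functions $\psi_0,\dots,\psi_k\ge0$, with disjoint supports ordered from left to right, such that the numbers $\mu(\psi_i)$ strictly alternate in sign. We put $S(0):=0$. Again $S$ is lower semicontinuous.

**Theorem 3 (Sturm Theorem in the Continuous Setting)** *Let $f\in L_2(0,1)$ and let $u(t)$ be the gradient flow of $J_2$ starting at $f$. Then $S(\partial_x^2u(t))$ is finite and nonincreasing for $t>0$. If $f\in C[0,1]$, it is at most $S(f'')$.*

*Proof.* The functional $J_2$ is the support function of the closed convex set $\{z'':z\in H_0^2(0,1),\,|z|\le1\}$. Hence $\partial J_2(u)$ consists of those elements $z''$ of this set for which $\int uz''=J_2(u)$. In this case $u''$ is a finite measure, and $z=1$ and $z=-1$ on the supports of its positive and negative part, respectively.

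Let $f\in C[0,1]$, and let $u$ minimize $\frac12\|u-f\|_2^2+\lambda J_2(u)$. Then $u\in C[0,1]$ and $f-u=\lambda z''$ with $z$ as above, so that $z\in C^2[0,1]$. If $S(u'')\ge k\ge1$, then $z$ takes the values $\pm1$ alternately at $k+1$ points. Since $z=z'=0$ at both ends, the mean value theorem yields $k+3$ points at which $z''$ strictly alternates in sign. Each of the inner $k+1$ points lies in a component $(a,b)$ of $\{z''\ne0\}$ with $z''(a)=z''(b)=0$.

Suppose that $z''<0$ on $(a,b)$. Then $z>-1$ there, so $u$ is convex on $(a,b)$. If $f$ were concave on $(a,b)$, then $\lambda z''=f-u$ would be concave with zero boundary values, hence nonnegative. Thus $f''(\psi)>0$ for some test function $\psi\ge0$ supported in $(a,b)$. The case $z''>0$ is symmetric. We conclude that $S(u'')\le S(f'')$.

For any $f\in L_2(0,1)$ and $t>0$, the function $u(t)$ lies in the domain of $\partial J_2$, see [5, Theorem 3.2]. So it is continuous, and $S(\partial_x^2u(t))$ is finite by the uniform continuity of the corresponding $z$. Since (F3) holds in $L_2(0,1)$ as well, lower semicontinuity finishes the proof. $\square$

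Formally, $v=\partial_xu$ solves $v_t=-(v_x/|v_x|)_{xxx}$, the equation of [8,9]. Theorem 3 says that the number of monotone pieces of $v$, its lap number in the sense of [15], does not increase.

## 4 An upper bound for TV of arbitrary order

In this section we prove Theorem 2(a). The sign arguments of Section 3 are replaced by a weighted energy estimate of Caccioppoli type, a standard tool of elliptic regularity theory. Constants $C$ depend only on $m$ and $d$.

We need a smooth version of the distance to $\Gamma$. For every closed set in a Euclidean space, there is a smooth function on its complement which is comparable to the distance $\delta$ from the set and whose derivatives of order $l$ are $O(\delta^{1-l})$, with constants independent of the set [23, Chapter VI, Theorem 2]. We apply this to $\Gamma\times\{0\}\subset\mathbb R^{d+1}$ and restrict to $\mathbb R^d\times\{1\}$. This gives a function $\rho$ comparable to $1+\operatorname{dist}(\cdot,\Gamma)$. Its values at points of bounded distance are comparable, and therefore

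$$|\nabla^l(\rho^j)|\le C\rho^{\,j-l},\qquad 0\le l\le m,\quad 1\le j\le 2m-1. \tag{4}$$

We set $\eta:=\rho^{2m-1}$ and, for a finitely supported function $y$,

$$E_l:=\sum_{x\in\mathbb Z^d}\rho(x)^{2l-1}\,|\nabla^ly(x)|^2,\qquad l=0,\dots,m.$$

**Lemma 1 (Weighted Energy Estimate)** *We have $E_1\le2\langle\eta y,Ay\rangle+CE_0$.*

*Proof.* Let $1\le l<m$. Summation by parts gives

$$E_l=\sum_i\sum_x\nabla^{l-1}y\cdot\nabla_i^*\big(\rho^{2l-1}\nabla_i\nabla^{l-1}y\big).$$

By the product rule, (4) and the Cauchy–Schwarz inequality,

$$E_l\le CE_{l-1}^{1/2}\big(E_{l+1}^{1/2}+E_l^{1/2}\big).$$

Hence $E_l\le\theta E_{l+1}+C_\theta E_{l-1}$ for every $\theta>0$. Induction on $l$ turns this into $E_l\le\theta E_{l+1}+C_\theta E_0$, and so

$$E_l\le\theta E_m+C_\theta E_0,\qquad 0\le l<m,\quad\theta>0. \tag{5}$$

By the product rule and (4), the array $\nabla^m(\eta y)-\eta\nabla^my$ is a sum of boundedly many terms of size at most $C\rho^{m+l-1}|\nabla^ly|$ with $l<m$, evaluated at points shifted by at most $m$. Together with (5) this yields

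$$\langle\eta y,Ay\rangle\ge E_m-C\sum_{l<m}(E_mE_l)^{1/2}\ge\tfrac12E_m-CE_0.$$

Since $E_1\le E_m+CE_0$ by (5), the assertion follows. $\square$

*Proof of Theorem 2(a).* Let $\sigma$ be the given labeling of $g$, extended by zero. For any $w$ and $z\in Z(w)$ put $y:=\sigma-z$. Then $y$ is supported in $\Omega$ and $|y|\le2$, so $E_0\le C\Lambda$. The function $A\sigma$ is bounded and vanishes at distance greater than $m$ from $\Gamma$. Thus $|\langle\eta y,A\sigma\rangle|\le C\Lambda$, and Lemma 1 gives

$$E_1\le C\Lambda-2\langle\eta y,Az\rangle .$$

For every $\theta\in(-1,1)$, the function which equals $1$ where $z>\theta$ and $-1$ elsewhere is a labeling of $w$. Two neighbors $x,x'$ receive different labels for a set of $\theta$ of measure $|z(x)-z(x')|$. Averaging over $\theta$ and using $|\nabla y|\le\rho^{-1}+\rho|\nabla y|^2$, we obtain

$$S(w)\le C\sum_{x\in\Omega}\big(|\nabla\sigma|+|\nabla y|\big)\le C(\Lambda+E_1)\le C_1\Lambda-C_2\langle\eta y,Az\rangle \tag{6}$$

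with positive constants $C_1,C_2$.

For the regularization, take $w$ and $z$ from (F1). On $\Omega$ we have $yg=|g|-zg\ge0$ and $yw=\sigma w-|w|\le0$. Hence

$$\lambda\langle\eta y,Az\rangle=\sum_{\Omega}\eta\,y\,(g-w)\ge0,$$

and (6) gives $S(w)\le C_1\Lambda$.

For the diffusion, take $w(t)$ and $z(t)$ from (F2) and let

$$V(t):=\sum_\Omega\eta\,\big(|w(t)|-\sigma w(t)\big).$$

Then $V\ge0$ and $V(0)=0$. A Lipschitz function has derivative zero almost everywhere on its zero set. Therefore $|w|'=zw'$ and $V'=-\sum_\Omega\eta yw'=\langle\eta y,Az\rangle$ for almost all $t$. Integration of (6) yields

$$\int_0^tS(w(s))\,\mathrm ds\le C_1\Lambda t-C_2V(t)\le C_1\Lambda t .$$

It remains to estimate $\Lambda$. If $g\ge0$, we take $\sigma=1$ on $\Omega$. At most $2dn^{d-1}$ points of $\Omega$ have distance $j$ from $\Gamma$, for $j=0,\dots,n$, so $\Lambda\le Cn^{d-1}\log(en)$.

Let $d=2$. A connected set of $M$ lattice points is visited by a walk of length at most $2M$. Hence at most $C(Mr+r^2)$ lattice points lie within distance $r\ge1$ of it. Summing over $r=1,2,4,\dots$ up to $2n$ gives

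$$\Lambda\le C\sum_r\frac{\min\{n^2,\ |\Gamma|r+qr^2\}}r\le C\big(|\Gamma|\log(en)+n\sqrt q\big).\qquad\square$$

For $d=1$ and $S(g)=k$, an optimal labeling divides $\Omega$ into intervals of lengths $\ell_0,\dots,\ell_k$. By the concavity of the logarithm,

$$\Lambda\le2\sum_{i=0}^k(1+\log\ell_i)\le2(k+1)\log\frac{en}{k+1}.$$

The right-hand side increases with $k$ for $k\le n-1$. This proves the upper bound in Theorem 1(ii).

## 5 Penalizers other than TV

If $\varphi$ is not TV, then $z$ can vary within a region where $g>0$. We use this freedom to push $Lu$ below zero.

*Proof of Theorem 2(b).* Since $\varphi$ is not linear on $[0,\infty)$, there are points of differentiability $s_a,s_b>0$ with

$$0\le a:=\varphi'(s_a)<b:=\varphi'(s_b).$$

Moreover, $\partial\varphi(0)\subset[-a,a]$. For an integer $\ell$ consider the cubes $H:=\{1,\dots,\ell\}^d$ and $H':=\{1-m,\dots,\ell+m\}^d$ and the polynomial

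$$P(x):=\prod_{\nu=1}^dP_0(x_\nu),\qquad P_0(j):=\ell^{-2m}\prod_{i=0}^{m-1}(j+i)(\ell+1-j+i).$$

It is positive on $H$ and zero on $H'\setminus H$. Let $Q:=P$ on $H$ and $Q:=0$ elsewhere. Then $AQ$ is supported in $H'$ and has sum zero.

On $H$ we have $AQ=AP=O(\ell^{-2m})$, because $x\mapsto P(\ell x)$ has bounded degree and bounded coefficients. At a point $(1-m,x')$ with $x'\in\{1,\dots,\ell\}^{d-1}$, the stencil of $A$ meets $H$ only in $(1,x')$, so $|AQ(1-m,x')|=P(1,x')$. Since $P_0(1)\ge\ell^{-m}$ and $\sum_{j=1}^\ell P_0(j)\ge c\ell$, we obtain

$$\sum_H|AQ|\le C\ell^{\,d-2m},\qquad\sum_{H'\setminus H}|AQ|\ge c\,\ell^{\,d-1-m}.$$

Define $g:=0$ on $H$. On $H'\setminus H$ put $g:=s_b$ where $AQ>0$ and $g:=s_a$ otherwise. If $z(x)\in\partial\varphi(g(x))$ on $H'$, then

$$\langle Az,Q\rangle=\Big\langle z-\frac{a+b}2,\,AQ\Big\rangle\ge\frac{b-a}2\,c\,\ell^{\,d-1-m}-2b\,C\ell^{\,d-2m}.$$

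As $m\ge2$, we can fix $\ell$, depending only on $m$, $d$ and $a/b$, so that the right-hand side is positive. Then $Az>0$ at some point of $H$.

Place $\lfloor n/(\ell+2m)\rfloor^d$ disjoint translates of this pattern in $\Omega$, put $g:=s_a$ on the remaining points, and choose $f$ with $Lf=g$. Each translate contains a point with $g>0$ and a point with $g=0$ and $Az^\circ>0$. By (F4), both $Lu_s$ and $Lu(s)$ take both signs in each translate for all small $s>0$. So every labeling has a pair of differently labeled neighbors in each translate. $\square$

The case $d=1$ is Theorem 1(iii). For the penalizer $\sqrt{\varepsilon^2+s^2}-\varepsilon$ one can take $a=\frac14$ and $b=\frac12$, so the number of created sign changes does not decrease as $\varepsilon\to0$.

## 6 Necessity of the logarithm

Let $d=1$, $m\ge3$ and let $\varphi$ be TV. In view of (F4) we study $v=1-z^\circ$. This function lies between $0$ and $2$, and a positive entry of $g$ pins it to zero. We place pins at points whose successive distances have bounded ratios, in such a way that $v$ presses against the upper bound between any two of them. Geometric sequences of contact points with a single obstacle are known from optimal control with third order state constraints [18].

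**Proposition 2 (Repeated Contact)** *Let $m\ge3$. There is a constant $C_0=C_0(m)>1$ such that for $\beta\in\{1,2\}$ and all integers $p\ge2$ and $N\ge C_0^{\,p}$ there are integers $0<x_1<\dots<x_p=N$ with the following property. Let $v$ minimize $\sum_j(\nabla^mv(j))^2$ among all $v:\mathbb Z\to[0,2]$ with*

$$v(j)=\beta\ \ (j\le0),\qquad v(x_i)=0\ \ (1\le i\le p),\qquad v(j)=0\ \ (j\ge N). \tag{7}$$

*Then for each $i=2,\dots,p$ there is a $j$ with $x_{i-1}<j<x_i$ and $Av(j)<0$.*

*Proof.* We first solve a continuous problem and then discretize it. We write $X\lesssim X'$ if $X\le C^pX'$ with $C$ depending only on $m$. Let

$$\mathcal H:=\{y\in H^m_{\rm loc}(\mathbb R)\;:\;y=\beta\text{ on }(-\infty,0],\ y=0\text{ on }[1,\infty)\},$$

and put $(y,\tilde y):=\int y^{(m)}\tilde y^{(m)}$ and $\|y\|^2:=(y,y)$. For $y\in\mathcal H$, the number $\|y\|$ bounds $|y'|,\dots,|y^{(m-1)}|$. Since $m\ge3$, it also bounds the Hölder constant of $y''$ with exponent $\frac12$. Further, $|y-\tilde y|\le\|y-\tilde y\|$ for $y,\tilde y\in\mathcal H$.

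For $r=(r_2,\dots,r_p)\in[R^{-1},R]^{p-1}$, let $0=t_0<\dots<t_p=1$ be the knots whose intervals $I_i:=[t_{i-1},t_i]$ satisfy $|I_i|=r_i|I_{i-1}|$. The constant $R=R(m)$ is fixed in Step 1. Thus $|I_i|\gtrsim1$.

*Step 1: A nonnegative spline.* Let $Y$ minimize $\|y\|$ in $\mathcal H$ subject to $y(t_i)=y'(t_i)=0$ for $1\le i<p$. Comparison with a function vanishing on $[t_1,\infty)$ gives $\|Y\|\lesssim1$. By the Euler–Lagrange equation, $Y$ is on $[0,1]$ a spline of degree $2m-1$ and class $C^{2m-3}$, with double knots $t_1,\dots,t_{p-1}$. It has double zeros at $t_1,\dots,t_p$, and $Y'(0)=Y''(0)=0$.

A polynomial of degree at most $2m-1$ on an interval is determined by its derivatives of orders $0,\dots,2m-3$ at one end, together with those of orders $0,1$ or of orders $1,2$ at the other end. Let $I,I'$ be adjacent intervals with common knot $t$. By scaling and by Markov's inequality on $I'$,

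$$\max_I|Y|\le C\sum_{l=2}^{2m-3}|I|^l\,|Y^{(l)}(t)|\le C\sum_{l=2}^{2m-3}\Big(\frac{|I|}{|I'|}\Big)^l\max_{I'}|Y|. \tag{8}$$

Put $\mu_i:=\max_{I_i}|Y|$. By (8) we can fix $R=R(m)>1$ such that

$$\mu_i\ge4\mu_{i-1}\ \text{ if }r_i=R,\qquad\mu_i\le\tfrac14\mu_{i-1}\ \text{ if }r_i=R^{-1}. \tag{9}$$

Since $\mu_1\ge1$, estimate (8) also gives $\mu_i\gtrsim1$ for all $i$. In particular, $Y$ is not constant on any $I_i$.

A nonzero spline of degree at most $D$ with $M$ knots has at most $D+M$ zeros, where knots and zeros are counted with multiplicity [19, Theorem 4.53]. So $Y'$, with its end pieces extended as polynomials, has at most $2m-2+2(p-1)$ zeros. It has $(m-1)$-fold zeros at $0$ and $1$, zeros at $t_1,\dots,t_{p-1}$, and by Rolle's theorem a zero inside each of $I_2,\dots,I_p$. Hence there are no others, and the zeros in $(0,1)$ are simple. Consequently $Y$ decreases on $I_1$, and on each further interval it first increases and then decreases. We conclude that $Y\ge0$ and $\mu_1=\beta$.

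*Step 2: Choice of the knots.* Let

$$\mathcal K_r:=\{y\in\mathcal H\;:\;y\ge0,\ \ y\le2\text{ on }I_1,\ \ y(t_i)=0\text{ for }1\le i\le p\}.$$

With $M_i(y):=\max_{I_i}y$ and a number $\alpha>0$, let $y_r$ be the unique minimizer on $\mathcal K_r$ of the strongly convex functional

$$F_r(y):=\tfrac12\|y\|^2+\alpha\sum_{i=2}^pM_i(y).$$

By Step 1 we have $Y\in\mathcal K_r$. Every $y\in\mathcal K_r$ satisfies $y'(t_i)=0$, so that $(Y,y-Y)=0$. Hence $F_r(y_r)\le F_r(Y)$ implies

$$\tfrac12\|y_r-Y\|^2\le\alpha p\,\|y_r-Y\|.$$

We can therefore fix $\alpha\gtrsim1$, independent of $r$, such that $\|y_r-Y\|\le\frac18\min_i\mu_i$. Then $\|y_r\|\lesssim1$ and $\frac78\mu_i\le M_i(y_r)\le\frac98\mu_i$. Define

$$G_2(r):=M_2(y_r)-2,\qquad G_i(r):=M_i(y_r)-M_{i-1}(y_r)\quad(3\le i\le p).$$

By (9) and $\mu_1\in\{1,2\}$, we have $G_i>0$ on the face $r_i=R$ and $G_i<0$ on the face $r_i=R^{-1}$.

To see that the $G_i$ are continuous, we move the knots. Let $0=t_0'<\dots<t_p'=1$ and $\theta:=\max_i|t_i'-t_i|\le C^{-p}$ with $C$ large. Adding bump functions to the identity gives a smooth increasing bijection $\psi$ of $\mathbb R$ with $\psi(t_i')=t_i$, such that the derivatives of $\psi-\mathrm{id}$ up to order $m$ are $\lesssim\theta$. By the chain rule,

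$$\|y_r\circ\psi\|^2-\|y_r\|^2\lesssim\theta. \tag{10}$$

Now let $r'\to r$. If $\psi$ belongs to the knots of $r'$, then $y_r\circ\psi\in\mathcal K_{r'}$, and (10) shows that $\limsup F_{r'}(y_{r'})\le F_r(y_r)$. Every sequence of the functions $y_{r'}$ has a subsequence that converges weakly and uniformly. Its limit lies in $\mathcal K_r$ and minimizes $F_r$ by lower semicontinuity, so it equals $y_r$. Thus the $G_i$ are continuous.

The Poincaré–Miranda theorem [12] states that continuous functions on a cube with these signs on opposite faces have a common zero. We fix such an $r$ and write $y:=y_r$. Then $M_i(y)=2$ for $i=2,\dots,p$, and $0\le y\le2$. Strong convexity gives $F_r(\hat y)\ge F_r(y)+\frac12\|\hat y-y\|^2$ on $\mathcal K_r$. Therefore

$$\|\hat y-y\|^2\le\|\hat y\|^2-\|y\|^2\qquad\text{for all }\hat y\in\mathcal K_r\text{ with }\hat y\le2. \tag{11}$$

Let $2\le i\le p$. Since $|y'|\lesssim1$, there is a smooth function $Q_i:\mathbb R\to[0,1]$ that equals $1$ on $\{x\in I_i:y(x)\ge\frac32\}$, is supported in $\{x\in I_i:y(x)>1\}$, and has derivatives $\lesssim1$ up to order $2m+1$. For small $\tau>0$ we have $y-\tau Q_i\in\mathcal K_r$ and $M_i(y-\tau Q_i)=2-\tau$. The minimality of $y$ now yields

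$$(-1)^m\int y\,Q_i^{(2m)}\,\mathrm dx=(y,Q_i)\le-\alpha. \tag{12}$$

*Step 3: Discretization.* Let $h:=1/N$ and $x_i:=\lfloor Nt_i\rfloor$. All smallness conditions on $h$ below have the form $h\le C^{-p}$, and they determine $C_0$.

Take $\psi$ as in (10) for the knots $t_i'=hx_i$. The sequence $j\mapsto y(\psi(hj))$ has values in $[0,2]$ and satisfies (7). Its $m$-th differences, divided by $h^m$, are averages of $(y\circ\psi)^{(m)}$ against translates of a B-spline, and these translates sum to one. By Jensen's inequality and (10), the minimizer $v$ satisfies

$$h^{1-2m}\sum_j(\nabla^mv(j))^2\le\|y\circ\psi\|^2\le\|y\|^2+C^ph. \tag{13}$$

In particular $\sum_j|\nabla^mv(j)|\lesssim h^{m-1}$, and repeated summation gives $|\nabla v|\lesssim h$.

Conversely, let $B$ be the cardinal B-spline of degree $m$ with support $[0,m+1]$, and put

$$\tilde y(x):=\sum_jv(j)\,B\big((N+m)x-j\big).$$

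Then $\tilde y\in\mathcal H$, $0\le\tilde y\le2$ and $\|\tilde y\|^2=(N+m)^{2m-1}\sum_j(\nabla^mv(j))^2$. By (13) and $|\nabla v|\lesssim h$,

$$\|\tilde y\|^2-\|y\|^2\lesssim h,\qquad|\tilde y(hj)-v(j)|\lesssim h,\qquad\tilde y(t_i)\lesssim h. \tag{14}$$

We correct $\tilde y$ so that it vanishes at $t_1,\dots,t_{p-1}$ and stays nonnegative. Let $\kappa:=h^{1/4}$, and let $T_i$ be the tangent line of $\tilde y$ at $t_i$. From $\tilde y(t_i\pm\kappa^2)\ge0$ and $|\tilde y''|\lesssim1$ we get $|\tilde y'(t_i)|\lesssim\kappa^2$. Since $\tilde y\ge0$, it follows that

$$\frac{\tilde y(x)-T_i(x)}{(x-t_i)^2}\ge-C^p\kappa\qquad\text{for }|x-t_i|\ge\kappa.$$

The quotient on the left equals $\frac12\tilde y''(\xi)$ for some $\xi$ between $t_i$ and $x$. So for $0<|x-t_i|<\kappa$ it differs from its value at $t_i+\kappa$ by $\lesssim\kappa^{1/2}$. Hence there is a positive $\gamma\lesssim h^{1/8}$ with $\tilde y-T_i+\gamma(x-t_i)^2\ge0$ on $\mathbb R$.

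Choose smooth cutoff functions $0\le\chi_i\le1$ with $\chi_i(t_i)=1$ and with derivatives $\lesssim1$ up to order $m$, whose supports are disjoint subsets of $(0,1)$ on which $\tilde y\le1$. Put

$$\hat y:=\tilde y+\sum_{i=1}^{p-1}\chi_i\,\big(\gamma(x-t_i)^2-T_i\big).$$

At each point, $\hat y$ is a convex combination of nonnegative numbers. Moreover, $\hat y(t_i)=0$ and $\|\hat y-\tilde y\|\lesssim h^{1/8}$. For small $h$ we thus have $\hat y\le2$ and $\hat y\in\mathcal K_r$. Now (11) and (14) give $\|\hat y-y\|\lesssim h^{1/16}$, and therefore

$$|v(j)-y(hj)|\lesssim h^{1/16}\qquad\text{for all }j.$$

Let $q_i(j):=Q_i(hj)$. By Taylor's formula, $|h^{-2m}Aq_i(j)-(-1)^mQ_i^{(2m)}(hj)|\lesssim h$. Comparing the Riemann sum with the integral in (12), we obtain

$$h^{1-2m}\langle Av,q_i\rangle=h^{1-2m}\langle v,Aq_i\rangle\le-\alpha+C^ph^{1/16}<0$$

for small $h$. So $Av(j)<0$ at some $j$ with $q_i(j)>0$. For this $j$ we have $hj\in I_i$ and $y(hj)>1$, whereas $y(hx_{i-1})\lesssim h$ and $y(hx_i)\lesssim h$. Thus $x_{i-1}<j<x_i$. $\square$

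*Proof of the lower bound in Theorem 1(ii).* Let

$$\nu:=\lfloor k/2\rfloor+1,\qquad N:=\lfloor n/\nu\rfloor-2m,\qquad n_0:=C_0^2+2m+1.$$

If $n\geq n_0$ but $n/\nu<n_0$, then $k\ge2$ and $n/(k+1)<n_0$. In this case the trivial bound $K(n,k)\ge k$ suffices. So let $n/\nu\ge n_0$. Then $p:=\lfloor\log N/\log C_0\rfloor\ge2$.

A *cell* consists of the points $1-m,\dots,N+m-1$ in local coordinates. We place $\nu$ cells side by side so that the point $1$ of the first cell is the first point of $\Omega$. They all end within $\Omega$. We apply Proposition 2 with $\beta=1$ for the first cell and $\beta=2$ for the others, and define

- $g:=1$ at $x_1,\dots,x_{p-1}$ and at $N,\dots,N+m-1$ in each cell, and to the right of the last cell,
- $g:=-1$ at $1-m,\dots,0$ in each cell except the first,
- $g:=0$ at all other points of $\Omega$.

Then $S(g)=2(\nu-1)\le k$. Choose $f$ with $Lf=g$.

Every $z\in Z(g)$ is prescribed on the first $m$ and the last $m$ points of each cell. So the minimization of $\sum_j(\nabla^mz(j))^2$ splits into one problem per cell, and on each cell $1-z^\circ$ is the function $v$ of Proposition 2. Hence between $x_{i-1}$ and $x_i$, for $i=2,\dots,p$, there is a point with $g=0$ and $Az^\circ=-Av>0$. By (F4), both $Lu_s$ and $Lu(s)$ are negative at these points and positive at the $x_i$ for all small $s>0$. It follows that

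$$K(n,k)\ge2\nu(p-1)\ge c\,(k+1)\log\frac{en}{k+1}.$$

Together with Sections 3 to 5, this proves Theorem 1. $\square$

## 7 Conclusions

We have classified the one-dimensional discrete filters with even convex penalizers by the number of sign changes they can create. Causality survives the passage from second order to higher order diffusion in exactly one case, the fourth order TV flow. For $m\ge3$ the TV penalizer loses a logarithmic factor. For $m\ge2$ every other penalizer, including the usual smooth approximation of TV, can create a number of oscillations proportional to the signal length. A corresponding gap separates TV from the other penalizers for the zero crossings of the Laplacian of an image.

Our counts disregard the amplitude of the oscillations, and the lower bounds are attained at small values of $\lambda$ and $t$. Two questions remain open. We do not know whether the upper bounds for TV diffusion with $m\ge3$ or $d\ge2$ hold at every single time and not only in the mean. We also do not know whether the logarithm in Theorem 2(a) is necessary for $d\ge2$.
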